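# A self-normalized limit law for the $L_1$-error of hull estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex hull, the FDH and DEA frontiers and the Hölder envelope are hulls generated by their extreme observations. Under uniform sampling, the mass they miss is proportional to their $L_1$-error. We center and normalize this mass by means of the number of extreme observations. For any such hull and any atomless distribution, if the missed mass tends to zero and the number of extreme observations tends to infinity, the resulting statistic is asymptotically standard normal along a set of sample sizes of density one. The underlying bound, in the bounded Lipschitz distance, has an absolute constant, and its average over the sample sizes is of optimal order. If the Carathéodory number is finite and the number of extreme observations grows faster than $\log^2 n$, no sample size has to be excluded. An example shows that exceptional sizes do occur and that this threshold is sharp. Bounded weights are allowed.

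**Key words:** Boundaries, frontier function, hull operator, Stein's method, self-normalization, asymptotic normality.

## 1 Introduction

Consider $n$ independent points drawn uniformly from
$$D=\{(x,y): x\in[0,1]^d,\ 0\le y\le f(x)\}. \tag{1}$$
For $d=1$, Geffroy [11] estimated $f$ by the highest observation in each of $k_n$ vertical strips. Geffroy, Girard and Jacob [12] proved that the $L_1$-error of this estimator is asymptotically normal when $f$ is $\alpha$-Hölder. Their discussion brings out an obstacle to using the result. At the minimax choice of $k_n$, the centering and the variance depend on $f$ in a way that is not explicit. A fully data-driven standardization is obtained only for $\alpha>3/4$, and at a slower rate. Limit theorems for the volume of random polytopes [16, 18] are likewise centered at an expectation that depends on the unknown set.

Efron's identity [7] suggests centering the error at the number of extreme observations instead. Lo [15] developed this idea for planar convex hulls, with a normal approximation. For Poisson processes, it underlies the unbiased estimators of Reiß and Selk [17] and Baldin and Reiß [1]. The former paper contains a self-normalized central limit theorem for one-dimensional frontiers under Lipschitz conditions. The closest work is that of Last and Molchanov [14], who treat general hulls of a Poisson process. They bound the distance to normality of the error, divided by its true standard deviation, in terms of difference operators that must then be estimated in each model. For independent observations from an arbitrary distribution, there are mean square bounds [3] and conservative confidence bounds [2, 10]. To our knowledge, no limit law was available in that generality.

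We show that such a law follows from the defining properties of a hull. The proof uses no smoothness, no local dependence and no variance estimate, and the number of extreme observations need not be concentrated.

Let $\mu$ be an atomless probability on a standard Borel space $\mathbb X$. Let $(Z_i)$ be independent with law $\mu$, and put $\Sigma_n=\{Z_1,\dots,Z_n\}$. Let $H$ map finite subsets of $\mathbb X$ to subsets of $\mathbb X$, with $\mathbf 1\{z\in H(\{z_1,\dots,z_m\})\}$ jointly measurable. The *extreme points* of a finite set $A$ form the set
$$\operatorname{ex}A=\{z\in A: z\notin H(A\setminus z)\}.$$
We call $H$ a *hull* if:

- **(H1)** $A\subseteq H(A)$, and $A\subseteq H(A')$ implies $H(A)\subseteq H(A')$;
- **(H2)** for every $n$, $H(\Sigma_n)=H(\operatorname{ex}\Sigma_n)$ almost surely.

These are essentially the axioms of a convex geometry [6]. They hold for the convex hull, for the set of points dominated by the sample in a measurable partial order, and for the region under the Geffroy, FDH [5] or DEA [8] estimator. We say that $H$ has *Carathéodory number at most* $r\ge1$ if every point of $H(A)$ lies in the hull of at most $r$ points of $A$. One can take $r=1$ for partial orders and $r=d+1$ for the convex hull in $\mathbb R^d$.

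Put
$$B_n=\operatorname{ex}\Sigma_n,\qquad N_n=\#B_n,\qquad I_n=n-N_n,\qquad V_n=1-\mu(H(\Sigma_n)).$$
For a measurable weight $w:\mathbb X\to[-1,1]$, put
$$u_n=\int_{\mathbb X\setminus H(\Sigma_n)}w\,d\mu,\qquad a_n=\sum_{z\in B_n}w(z),\qquad q_n=\sum_{z\in B_n}w(z)^2 .$$
Our statistic is
$$T_n=\frac{I_nu_n/(1-V_n)-a_n}{\sqrt{q_n+a_n^2/I_n}},$$
with $T_n=0$ if $I_nq_n=0$.

The main case is $w=1$, where $a_n=q_n=N_n$. Suppose in addition that $\mu$ is uniform on a set $D$ containing $D_n=H(\Sigma_n)$, and write $|\cdot|$ for Lebesgue measure. The $L_1$-error is then $\Delta_n=|D\setminus D_n|$, and
$$T_n=\frac{n\widehat c_n\Delta_n-N_n}{\sqrt{nN_n/(n-N_n)}},\qquad \widehat c_n=\frac{n-N_n}{n|D_n|}. \tag{2}$$
Everything in (2) except $\Delta_n$ is observed.

Let $\zeta,\zeta'$ be independent $\mathcal N(0,1)$ variables. We measure the distance to normality by
$$\beta_n=\sup\{|Eh(T_n)-Eh(\zeta)| : |h|\le1,\ h\text{ is 1-Lipschitz}\}.$$
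The Kolmogorov distance is at most $2\sqrt{\beta_n}$. For $\ell\ge4$, set
$$b_n(\ell)=P(q_n<\ell\ \text{ or }\ N_n>n/2),\qquad p_n=E\Big(\frac{I_n}{\sqrt{\ell+q_n}}\Big),\qquad p_0=0 .$$
The letter $C$ denotes an absolute constant, which may change from line to line.

**Theorem 1** *For every $\mu$, $H$, $w$ as above and every $\ell\geq4$, the sequence $(p_n)$ is nondecreasing and, for $n\ge1$,*
$$\beta_n\le C(p_n-p_{n-1})+2b_n(\ell). \tag{3}$$
*Consequently,*
$$\frac1n\sum_{m=1}^n\beta_m\le\frac C{\sqrt\ell}+\frac2n\sum_{m=1}^nb_m(\ell). \tag{4}$$
*In particular, if $V_n\to0$ and $q_n\to\infty$ in probability, then $T_n\to\mathcal N(0,1)$ along a set of integers of density one, which may depend on $(\mu,H,w)$.*

The next result gives explicit bounds at each sample size. Put
$$K_n=nE\,\#(B_{n-1}\setminus B_n)=EN_n-n(EN_n-EN_{n-1}).$$

**Theorem 2** *Let $n\ge2$ and $\ell\ge4$.*

*(i) For every hull, $\ \beta_n\le C\ell^{-1/2}(1+K_n/\ell)+2b_n(\ell)$.*

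*(ii) If $H$ has Carathéodory number at most $r$, then*
$$\beta_n\le \frac{Cr\log n}{\sqrt\ell}+2b_n(\ell).$$
*In that case, $T_n\to\mathcal N(0,1)$ along all the integers as soon as $V_n\to0$ and $q_n/\log^2n\to\infty$ in probability.*

The exceptional set of Theorem 1 cannot be removed, and the threshold $\log^2n$ cannot be lowered.

**Theorem 3** *Let $H(A)$ be the set of points of $\mathbb R^2$ dominated coordinatewise by a point of $A$, and let $w=1$. For every positive sequence $\ell_n=o(\log^2n)$, there exist an atomless $\mu$ and integers $n_j\to\infty$ such that $V_n\to0$, $N_n\to\infty$ and $N_{n_j}/\ell_{n_j}\to\infty$ in probability, while in distribution*
$$T_{n_j}\to-\gamma|\zeta|+\sqrt{1-\gamma^2}\,\zeta',\qquad\gamma=\sqrt2\log2 .$$

In [12], the monotonicity of the estimator serves to compare the sample with a smaller and a larger Poisson sample. Here it serves to compare the sizes $n-1$ and $n$. Deleting an extreme point gives a Stein identity, whose remainder comes from the observations that the deletion uncovers. We bound this remainder by the increment $p_n-p_{n-1}$, and these increments telescope.

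Section 2 collects the exact identities and two estimates. Section 3 controls the remainder, first for a sample from a finite population. The theorems are proved in Section 4. Section 5 discusses the optimality of (4) and the applications to frontiers.

## 2 Some preliminaries

Call a finite set *good* if $H(A)=H(\operatorname{ex}A)$ for each of its subsets $A$. By (H2), every $\Sigma_n$ is almost surely good.

**Lemma 1** *(a) If $A\subseteq A'$, then $H(A)\subseteq H(A')$ and $A\cap\operatorname{ex}A'\subseteq\operatorname{ex}A$.*

*(b) If $A'$ is good and $\operatorname{ex}A'\subseteq A\subseteq A'$, then $H(A)=H(A')$ and $\operatorname{ex}A=\operatorname{ex}A'$.*

*(c) Almost surely, $V_n=1$ implies $I_n=0$. Moreover, $EN_n=nEV_{n-1}$.*

**Proof.** Part (a) follows from (H1). In (b), we have $H(A')=H(\operatorname{ex}A')\subseteq H(A)\subseteq H(A')$, and (a) gives $\operatorname{ex}A'\subseteq\operatorname{ex}A$. If $z\in A\setminus\operatorname{ex}A'$, then $z\in H(\operatorname{ex}A')\subseteq H(A\setminus z)$, so $z\notin\operatorname{ex}A$.

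For (c), note that $V_n=1$ forces $V_{n-1}=1$, and that $P(Z_n\in B_n\mid\Sigma_{n-1})=V_{n-1}$. Both assertions follow by exchangeability. ■

For a finite set $A$, define $I,a,q,u,V$ as for $\Sigma_n$. Put $\lambda=I/(1-V)$, with $\lambda=0$ if $V=1$, and put $W=\lambda u-a$. The *state* of $A$ is $y(A)=(I,a,q,W)$.

When $(I,a,q,W)$ is the state of $\Sigma_n$, we also define
$$y^z=\big(I,\ a-w(z),\ q-w(z)^2,\ W+w(z)\big)\qquad(z\in B_n),$$
and, if $I\ge1$,
$$y^\circ=(I-1,a,q,W-\rho),\qquad \rho=\frac{W+a}I=\frac u{1-V}.$$
By Lemma 1(b), $y^\circ$ is the state of $\Sigma_n$ after deletion of any non-extreme point. The state $y^z$ would be that of $\Sigma_n\setminus z$ if the deletion of $z$ uncovered nothing. Terms containing the factor $\lambda_n$ are read as zero when $I_n=0$.

**Lemma 2** *For every bounded measurable $F$,*
$$E\big(\lambda_nF(y^\circ)\big)=nE\big(F(y(\Sigma_{n-1}))\mathbf 1\{V_{n-1}<1\}\big). \tag{5}$$
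*If $F$ vanishes on $\{I=0\}$, the indicator can be dropped, and*
$$E\big(\lambda_nu_nF(y^\circ)\big)=E\sum_{z\in B_n}w(z)F\big(y(\Sigma_n\setminus z)\big). \tag{6}$$

**Proof.** By Lemma 1, almost surely,
$$\lambda_nF(y^\circ)=\sum_{i=1}^n\frac{\mathbf 1\{Z_i\in H(\Sigma_n\setminus Z_i)\}}{\mu(H(\Sigma_n\setminus Z_i))}F\big(y(\Sigma_n\setminus Z_i)\big),$$
with $0/0=0$. Integrating the $i$-th term with respect to $Z_i$ gives (5). If $F$ vanishes on $\{I=0\}$, Lemma 1(c) removes the indicator. The same calculation shows that the left side of (6) equals
$$nE\big(u_{n-1}F(y(\Sigma_{n-1}))\big)=nE\big(w(Z_n)\mathbf 1\{Z_n\in B_n\}F(y(\Sigma_{n-1}))\big),$$
which is the right side by exchangeability. ■

Fix $\ell\ge4$. Put $\psi(q)=(\ell+q)^{-1/2}$ and $\Psi(y)=I\psi(q)$, so that $p_n=E\Psi(y(\Sigma_n))$. Define
$$\varepsilon_n=\frac1nE\sum_{z\in B_n}\Big(\Psi(y^z)-\Psi\big(y(\Sigma_n\setminus z)\big)\Big).$$

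**Lemma 3** *For $n\geq1$, we have $\varepsilon_n\ge0$ and $\varepsilon_n+p_n/(2n)\le p_n-p_{n-1}$.*

**Proof.** Since $B_n\setminus z\subseteq\operatorname{ex}(\Sigma_n\setminus z)$, passing from $y^z$ to $y(\Sigma_n\setminus z)$ can only decrease $I$ and increase $q$. Hence $\varepsilon_n\ge0$.

Deleting each of the $n$ observations in turn gives
$$np_{n-1}=E\Big(I_n(I_n-1)\psi(q_n)+\sum_{z\in B_n}\Psi\big(y(\Sigma_n\setminus z)\big)\Big).$$
For $0\le x\le\min(1,q)$, we have $\psi(q-x)/\psi(q)\le1+x/(2(\ell+q-1))$. Therefore
$$\sum_{z\in B_n}\Psi(y^z)\le(N_n+\tfrac12)I_n\psi(q_n).$$
As $N_n+I_n=n$, these two relations give $n\varepsilon_n\le(n-\frac12)p_n-np_{n-1}$. ■

Fix a 1-Lipschitz function $h$ with $|h|\le1$. By [4, Lemma 2.4], the Stein equation
$$\varphi'(x)-x\varphi(x)=h(x)-Eh(\zeta)$$
has a solution with $|\varphi|\le2$ whose derivative is 2-Lipschitz. Differentiating the equation gives $|x\varphi'(x)|\le5$.

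For a given $n$, let $\mathcal Y$ be the set of $y=(I,a,q,W)$ with $0\le I\le n$, $0\le q\le n$ and $a^2\le nq$. By the Cauchy–Schwarz inequality, all states used below belong to $\mathcal Y$. With $g(x)=\min(1,(2x-1)_+)$, put
$$\chi(y)=g(2I/n)\,g(q/\ell),\qquad s^2=q+a^2/I,\qquad T=W/s,$$
$$G(y)=\chi(y)\frac{\varphi(T)}s,\qquad \dot G(y)=\frac{\partial G}{\partial W}(y)=\chi(y)\frac{\varphi'(T)}{s^2}.$$
Products with $\chi$ are zero where $\chi=0$. Note that $\chi(y)/s\le C\psi(q)$, so $G$ is bounded.

**Lemma 4** *Let $n\ge32$ and $t,\omega\in[0,1]$. Suppose that $y,y'\in\mathcal Y$ satisfy*
$$|I'-I|\le t,\quad|a'-a|\le t\omega,\quad|q'-q|\le t\omega^2,\quad|W'-W|\le8t\Big(\omega+\frac{|W|+|a|}n\Big).$$
*Then, with $\psi=\psi(q)$,*
$$\big|G(y')-G(y)-\dot G(y)(W'-W)\big|\le Ct\Big(\omega^2\psi^3+\frac\psi n\Big). \tag{7}$$

**Proof.** There is nothing to prove if $\chi(y)=\chi(y')=0$. Otherwise $I,I'\ge n/8$ and $q,q'\ge\ell/4$, so that $1/s$ and $1/s'$ are at most $C\psi$. We have
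$$|s'^2-s^2|\le Ct\Big(\omega^2+\frac{\omega|a|}n+\frac{a^2}{n^2}\Big)\le Ct\Big(\omega^2+\frac qn\Big).$$
Since $g(q/\ell)=g(q'/\ell)$ unless $q\le\ell+1$, we also have
$$|\chi(y')-\chi(y)|\le Ct(\omega^2\psi^2+1/n).$$
The function $\sigma\mapsto\sigma^{-1/2}\varphi(W'\sigma^{-1/2})$ is bounded by $2\sigma^{-1/2}$, and its derivative by $4\sigma^{-3/2}$. Thus replacing $(I',a',q')$ by $(I,a,q)$ in $G(y')$ costs at most the right side of (7).

Put $\delta=(W'-W)/s$. It remains to show that
$$R=|\varphi(T+\delta)-\varphi(T)-\delta\varphi'(T)|\le Ct(\omega^2\psi^2+1/n).$$
With $\eta=\omega/s+n^{-1/2}$, the hypothesis gives $|\delta|\le8t(\eta+|T|/n)$. If $|T|\le n\eta$, then $R\le\delta^2\le256\,t\eta^2$, as required. Otherwise $|\delta|\le16t|T|/n\le|T|/2$. In this case the bound $|x\varphi'(x)|\le5$ gives $R\le15|\delta|/|T|\le240\,t/n$. ■

The last lemma of this section is needed only for Theorem 2(ii). It is a quantitative form of the familiar principle that monotone events with small certificates have coarse thresholds (see [9]). For $z\notin H(A)$, put
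$$\kappa(z,A)=\mu\{x:z\in H(A\cup x)\},$$
and put $\kappa(z,A)=0$ otherwise.

**Lemma 5** *Assume that $H$ has Carathéodory number at most $r$. For $z\in\mathbb X$ and $m\ge r$,*
$$E\Big(\mathbf 1\{z\notin H(\Sigma_m)\}\exp\Big(\frac{m-r+1}r\,\kappa(z,\Sigma_m)\Big)\Big)\le1 .$$

**Proof.** Since $(1-\kappa)e^\kappa\le1$, the sequence
$$\mathbf 1\{z\notin H(\Sigma_j)\}\exp\Big(\sum_{i=0}^{j-1}\kappa(z,\Sigma_i)\Big),\qquad j\ge0,$$
is a supermartingale, and its mean is at most one.

Condition on the unordered set $\Sigma_m$, and suppose $z\notin H(\Sigma_m)$. If $z\in H(\Sigma_m\cup x)$, then $z\in H(A\cup x)$ for some subset $A$ of $\Sigma_m$ with $r-1$ elements. This subset is contained in $\Sigma_i$ with conditional probability $\binom i{r-1}/\binom m{r-1}$. These probabilities, for $0\le i<m$, add up to $(m-r+1)/r$. Integrating in $x$, we see that the conditional mean of $\sum_{i<m}\kappa(z,\Sigma_i)$ is at least $(m-r+1)\kappa(z,\Sigma_m)/r$. Jensen's inequality completes the proof. ■

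## 3 The finite case

Throughout this section $n\ge32$. Fix a set $\Xi$ of $M\ge n$ points and a point $x\notin\Xi$ such that $\Xi\cup x$ is good. Let $S$ be a uniformly chosen subset of $\Xi$ with $n-1$ elements. Define
$$A_1=\{z\in\Xi:z\notin H((S\cup x)\setminus z)\},\qquad A_2=\{z\in\Xi:z\notin H(S\setminus z)\},$$
so that $A_1\subseteq A_2$. To *test* a point of $\Xi$ means to ask whether it belongs to $S$.

Stopping arguments for particular hulls go back to [1, 17]. For a general hull, we use the successive removal of extreme points from a finite convex geometry [6].

**Lemma 6** *One can test distinct points one at a time, each being chosen from the earlier answers, so that the set of tested points equals $A_1$ at a stopping time $\tau_1$ and $A_2$ at a stopping time $\tau_2\ge\tau_1$. The event $\{x\notin H(S)\}$ is determined at time $\tau_1$.*

**Proof.** Fix an ordering of $\Xi$. At each step, let $R\supseteq S$ be the set of points of $\Xi$ not yet found to lie outside $S$. Test the first untested point of $\Xi\cap\operatorname{ex}(R\cup x)$, and repeat as long as there is one. Let $\tau_1$ be the time at which this stops.

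When $z$ is tested, it lies outside $H((R\cup x)\setminus z)$, so $z\in A_1$. Conversely, at time $\tau_1$ we have $\operatorname{ex}(R\cup x)\subseteq S\cup x\subseteq R\cup x$. By Lemma 1(b), the sets $R\cup x$ and $S\cup x$ have the same hull and the same extreme points. A point of $A_1\setminus S$ is therefore outside $R$, and a point of $A_1\cap S$ is extreme in $R\cup x$. In both cases it has been tested. Also, $x\notin H(S)$ if and only if $x\in\operatorname{ex}(R\cup x)$.

Now continue with the untested points of $\operatorname{ex}R$ until none is left, and call this time $\tau_2$. The same argument without $x$ shows that the tested set is then $A_2$. ■

For $A\subseteq\Xi$, define the state $y[A]=(I,a,q,W)$ by
$$I=\#(S\setminus A),\qquad a=\sum_{S\cap A}w,\qquad q=\sum_{S\cap A}w^2,\qquad W=\frac I{\#(\Xi\setminus A)}\sum_Aw-a,$$
with $0/0=0$.

**Lemma 7** *We have*
$$\Big|E\Big(\mathbf 1\{x\notin H(S)\}\big(G(y[A_2])-G(y[A_1])\big)\Big)\Big|\le\frac CnE\Big(\mathbf 1\{x\notin H(S)\}\big(\Psi(y[A_1])-\Psi(y[A_2])\big)\Big).$$

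**Proof.** Consider one test in Lemma 6. Let $y$ and $y'$ be the states of the tested set before and after it, and let $E'$ denote expectation given the earlier answers. We claim that
$$\big|E'\big(G(y')-G(y)\big)\big|\le\frac CnE'\big(\Psi(y)-\Psi(y')\big). \tag{8}$$
A test never increases $\Psi$ or $I$. If $I\le n/4$, then $G(y)=G(y')=0$ and (8) holds.

Assume now that $I>n/4$. Let $m\ge I\ge2$ be the number of untested points, $z$ the point being tested, and $\xi=\mathbf 1\{z\in S\}$. The untested part of $S$ is conditionally uniform, so $\xi$ is a Bernoulli variable with parameter $\pi=I/m$. From the identity
$$\frac{I-\xi}{m-1}=\pi+\frac{\pi-\xi}{m-1}$$
we obtain
$$W'-W=(\pi-\xi)\,\frac m{m-1}\Big(w(z)+\frac{W+a}I\Big).$$
In particular $E'(W'-W)=0$. Lemma 4 applies with $\omega=|w(z)|$, taking $t=1$ if $\xi=1$ and $t=\pi$ if $\xi=0$. Hence the left side of (8) is at most $C\pi(\omega^2\psi(q)^3+\psi(q)/n)$. On the other hand,
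$$E'\big(\Psi(y)-\Psi(y')\big)=\pi\Big(I\big(\psi(q)-\psi(q+\omega^2)\big)+\psi(q+\omega^2)\Big)\ge\frac\pi C\big(n\omega^2\psi(q)^3+\psi(q)\big).$$
This proves (8).

The event $\{\tau_1\le j<\tau_2,\ x\notin H(S)\}$ is determined by the first $j$ answers. Multiply (8), written for test number $j+1$, by its indicator. Taking expectations and summing over $j$ gives the result. ■

We now let the population grow.

**Lemma 8** *For the sample $\Sigma_n$,*
$$\Big|E\sum_{z\in B_n}w(z)\Big(G\big(y(\Sigma_n\setminus z)\big)-G(y^z)\Big)\Big|\le C\varepsilon_n .$$

**Proof.** Take $x=Z_n$, $\Xi=\Sigma_{M+1}\setminus Z_n$ and $S=\Sigma_{n-1}$. Given $x$ and the unordered set $\Xi$, the subset $S$ is uniform. We may therefore apply Lemma 7 conditionally, insert the factor $w(x)$ on its left side, and integrate.

Let $M\to\infty$. The law of large numbers, applied conditionally on $\Sigma_n$, gives
$$\frac{\#(\Xi\setminus A_1)}M\to1-V_n,\qquad\frac1M\sum_{A_1}w\to u_n .$$
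The same holds for $A_2$, with $n-1$ in place of $n$. The coordinates $I,a,q$ of $y[A_1]$ and $y[A_2]$ do not depend on $M$. Thus, on $\{Z_n\in B_n\}$, we have almost surely
$$y[A_1]\to y^{Z_n},\qquad y[A_2]\to y(\Sigma_{n-1}).$$
This remains true when a limiting denominator vanishes, because then $I=0$ by Lemma 1(c), and $W=-a$ for every $M$.

Since $G$ is bounded and continuous in $W$, we can pass to the limit. Multiplying by $n$ and using exchangeability gives the result. ■

## 4 Proof of the main results

**Proof of Theorem 1.** Lemma 3 shows that $(p_n)$ is nondecreasing. Let $n\ge32$ and write $y=y(\Sigma_n)=(I,a,q,W)$ and $\psi=\psi(q)$. Since $\lambda_nu_n=W+a$, identity (6) and Lemma 8 give
$$|E\Theta|\le C\varepsilon_n,\qquad\text{where }\ \Theta=(W+a)G(y^\circ)-\sum_{z\in B_n}w(z)G(y^z). \tag{9}$$
If $I\le n/4$, then $\Theta=0$ and $\chi(y)=0$. If $I>n/4$, Lemma 4 gives, with absolute constants,
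$$G(y^\circ)=G(y)-\rho\,\dot G(y)+O(\psi/n),$$
$$G(y^z)=G(y)+w(z)\dot G(y)+O\big(w(z)^2\psi^3+\psi/n\big).$$
Using $|a|\le N_n\le n$, $q\psi^2\le1$ and $q+a\rho=s^2+aW/I$, we obtain
$$\Theta=WG(y)-s^2\dot G(y)-\Big(\rho+\frac aI\Big)W\dot G(y)+O\Big(\psi+\frac{|W|\psi}n\Big).$$
By the Stein equation, the first two terms equal $-\chi(y)(h(T_n)-Eh(\zeta))$. For the others, note that
$$|W\dot G(y)|=\chi(y)\frac{|T\varphi'(T)|}s\le C\psi,\qquad|\rho|\le\frac{4\lambda_n}n,\qquad\frac{|a|}I\le4,\qquad|W|\le\lambda_n+n .$$
Hence, in all cases,
$$\big|\Theta+\chi(y)\big(h(T_n)-Eh(\zeta)\big)\big|\le C\psi\,\Big(1+\frac{\lambda_n}n\Big)\mathbf 1\{I>n/4\}.$$
On $\{I>n/4\}$ we have $\psi\le4\Psi(y)/n$ and $\psi\le8\Psi(y^\circ)/n$. By (5), the expectation of the right side is at most $C(p_n+p_{n-1})/n$. Combining this with (9) and Lemma 3,
$$\big|E\big(\chi(y)(h(T_n)-Eh(\zeta))\big)\big|\le C\Big(\varepsilon_n+\frac{p_n}n\Big)\le C(p_n-p_{n-1}).$$
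Since $\chi(y)=1$ outside an event of probability $b_n(\ell)$, (3) follows for $n\ge32$.

Let $n<32$. Outside the same event, $I_n\ge n/2$ and $\ell\le q_n\le n$. Lemma 3 then gives $p_n-p_{n-1}\ge p_n/(2n)\ge(1-b_n(\ell))/32$. As $\beta_n\le2$, (3) holds here too.

Summing (3) and using $p_n\le n/\sqrt\ell$ gives (4). Finally, suppose that $V_n\to0$ and $q_n\to\infty$ in probability. By Lemma 1(c), $EN_n/n\to0$, so $b_n(\ell)\to0$ for each $\ell$. Let $n\to\infty$ and then $\ell\to\infty$ in (4). The Cesàro means of the nonnegative sequence $(\beta_n)$ tend to zero, so $\beta_n\to0$ along a set of density one. ■

**Proof of Theorem 2.** We may assume $\ell\le n$, since otherwise $b_n(\ell)=1$. Put
$$J=\#(B_{n-1}\setminus B_n),\qquad Q=\sum_{z\in B_{n-1}\setminus B_n}w(z)^2 .$$
Then $I_n\le I_{n-1}+1+J$ and $q_n\ge q_{n-1}-Q\geq0$. For $0\le Q\le q$,
$$\psi(q-Q)-\psi(q)=\psi(q-Q)\Big(1-\sqrt{1-\frac Q{\ell+q}}\Big)\le\frac1{\sqrt\ell}\,\frac Q{\ell+q}.$$
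Write the increment of $\Psi$ as $(I_n-I_{n-1})\psi(q_n)+I_{n-1}(\psi(q_n)-\psi(q_{n-1}))$. This gives
$$p_n-p_{n-1}\le\frac1{\sqrt\ell}\Big(1+EJ+nE\frac Q{\ell+q_{n-1}}\Big). \tag{10}$$
Since $Q\le J$ and $EJ=K_n/n\le K_n/\ell$, part (i) follows from (3).

For (ii), we may also assume $r\le n/4$, since otherwise $r\log n/\sqrt\ell$ is bounded below. Let
$$\kappa^*=\max_{z\in B_{n-1}}\kappa(z,\Sigma_{n-1}\setminus z),$$
with $\max\varnothing=0$. Applying Lemma 5 with $m=n-2$ to each of the $n-1$ observations gives
$$E\exp\big((n-r-1)\kappa^*/r\big)\le n .$$
By Jensen's inequality, $nE\kappa^*\le2r\log n$.

Given $\Sigma_{n-1}$, each point of $B_{n-1}$ fails to belong to $B_n$ with probability at most $\kappa^*$. Hence each of the last two terms in the bracket of (10) is at most $nE\kappa^*$, which proves the bound. For the convergence, take $\ell=A\log^2n$, and let $n$ and then $A$ tend to infinity. ■

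**Proof of Theorem 3.** *Construction.* We draw finite complete binary trees in open squares, recursively. The root is the open diagonal of the upper right quarter of the square. Its two subtrees are drawn in two disjoint open squares placed along the antidiagonal of the lower left quarter. Each node is thus a totally ordered segment. Points of two different nodes are comparable only if one node is an ancestor of the other, and then the ancestor dominates. Different trees are placed in disjoint squares along the antidiagonal of $[0,1]^2$, so their points are incomparable.

Put $\theta=\log2$. Choose positive integers $k(n)\to\infty$ with $k(n)=o(\log n)$ and $k(n)^2/\ell_n\to\infty$. The forest $F_j$ consists of $k_j=k(n_j)$ trees with $h_j=\lfloor\frac12\log_2n_j\rfloor$ levels. Each of its nodes receives mass $\theta/n_j$, spread uniformly. Its total mass satisfies $m_j\le k_jn_j^{-1/2}$.

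Take $(n_j)$ increasing so fast that
$$\sum_jm_j\le\frac12,\qquad n_j\sum_{i>j}m_i\to0,\qquad\sum_{i<j}k_i=o(k_j).$$
Put the remaining mass on a tree $F_0$ with a single node. We can also ensure that, with probability tending to one, $\Sigma_{n_j}$ meets every root of $F_0,\dots,F_{j-1}$.

Every root eventually contains observations arbitrarily close to its top. Hence $V_n\to0$ and $N_n\to\infty$ almost surely.

*Reduction to $F_j$.* Let $n=n_j$. With probability tending to one, the later forests contain no observation, and they contribute $o(1)$ to $nV_n$. Each earlier tree whose root is met contributes one extreme point. The mass it leaves uncovered lies above the highest observation of its root, and has mean at most $1/n$. So the forests other than $F_j$ contribute $o_P(k_j)$ to both $N_n$ and $nV_n$.

The total variation distance between the binomial law with parameters $(n,m_j)$ and the Poisson law with the same mean is at most $m_j$, which tends to zero. On $F_j$ we may therefore replace the sample by a Poisson process with intensity $n\mu$. The nodes $v$ then carry independent standard exponential variables $e_v$. A node is occupied if and only if $e_v\le\theta$, which has probability $1/2$. In that case, $e_v/n$ is the mass above its highest observation.

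*The limit.* Call a node *visible* if all its strict ancestors are empty. The contribution of $F_j$ to $N_n$ is the number $O$ of visible occupied nodes. Its contribution to $nV_n$ is the sum of $\min(e_v,\theta)$ over the visible nodes.

If the trees are extended to infinite depth, the visible nodes form a critical Galton–Watson process with $k_j$ ancestors and with 0 or 2 children. By Kolmogorov's estimate, it survives $h_j$ generations with probability $O(k_j/h_j)\to0$. We may thus work with the infinite trees.

There are then $O-k_j$ visible empty nodes. The total number $2O-k_j$ of visible nodes is distributed as the time at which a simple random walk first hits $-k_j$. By the reflection principle, $k_j/\sqrt{2O}\to|\zeta|$ in distribution. In particular $N_{n_j}/\ell_{n_j}\to\infty$ in probability. Moreover,
$$nV_n-N_n=-\theta k_j+\sum_{v\text{ visible and occupied}}(e_v-1+\theta)+o_P(k_j).$$
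Given the set of occupied nodes, the $O$ summands are independent and identically distributed, with mean zero and variance $1-2\theta^2$. The central limit theorem gives
$$\frac{nV_n-N_n}{\sqrt{N_n}}\to-\sqrt2\,\theta|\zeta|+\sqrt{1-2\theta^2}\,\zeta'.$$
Finally, $T_n$ is the left side multiplied by $\sqrt{I_n/n}/(1-V_n)$, which tends to one in probability. ■

## 5 Discussion

**1) The order of the bound:** Take Geffroy's estimator with $f=1$, $w=1$ and a fixed number $k\ge4$ of strips. As $n\to\infty$, $b_n(k)\to0$ and $T_n$ converges in distribution to $(\Gamma_k-k)/\sqrt k$, where $\Gamma_k$ is a gamma variable with shape $k$. The test function $h=\sin$ gives
$$\liminf_{n\to\infty}\beta_n\ge(1+1/k)^{-k/2}\big|\sin\big(k\arctan k^{-1/2}-\sqrt k\big)\big|\sim\frac{e^{-1/2}}{3\sqrt k}\qquad(k\to\infty).$$
So the order $\ell^{-1/2}$ in (4) is optimal.

The increment in (3) also has a direct meaning. For $w=1$ we have $I_nW_n=I_n(\lambda_n-n)$, and (5) gives
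$$E\Big(\frac{I_n}n\,\frac{W_n}{\sqrt{\ell+N_n}}\Big)=-(p_n-p_{n-1})+O(\ell^{-1/2}).$$
Thus the distance to normality is controlled by the bias of a regularized version of $T_n$.

**2) Confidence statements:** Suppose that $\mu$ is uniform on $D$, that $D_n\subseteq D$, and that $\beta_n\to0$ for $w=1$. By (2), for every real $t$,
$$P\Big(\Delta_n\le\frac{N_n+t\sqrt{nN_n/(n-N_n)}}{n\widehat c_n}\Big)\to P(\zeta\le t).$$
This gives an $L_1$ confidence region for $D$ with asymptotically exact level. It also gives confidence intervals for $|D|$ around $|D_n|/(1-N_n/n)$, the estimator studied in [3, 15] for convex sets.

For general $w$, $-T_n$ is the studentized error of $\int_{D_n}w+a_n/(n\widehat c_n)$ as an estimator of $\int_Dw$. In particular, for a fixed set $D'$, take $w=1-2\cdot\mathbf 1_{D'}$. Then $q_n=N_n$ and $|D\triangle D'|=|D'|+\int_Dw$. The theorems therefore apply to the $L_1$-distance between $D$ and any set of finite volume chosen independently of the sample.

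The region under Geffroy's step function $f_n$ is generally not contained in $D$. Applied directly to that hull, our theorems concern $\int(f-f_n)_+$ only. The estimators below lie under $f$, so their whole $L_1$-error is covered.

**3) Checking the assumptions:** From now on $w=1$, $\mathbb X=[0,1]^d\times[0,\infty)$, and $\mu$ is uniform on the set (1). Two elementary bounds control $b_n(\ell)$.

First, suppose that $EV_{m-1}\le1/4$ for some $m$. Split the sample into blocks of size $m$. An extreme point of the sample is extreme in its block, and a full block has at most $m/4$ extreme points on average. Hoeffding's inequality gives
$$P(N_n>n/2)\le e^{-n/(32m)}\qquad(n\ge8m). \tag{11}$$

Next, call a measurable set $\Lambda$ a *cap* if $A\cap\Lambda=\varnothing$ implies $H(A)\cap\Lambda=\varnothing$. By (H2), a cap that meets $\Sigma_n$ also meets $B_n$. Among $k$ disjoint sets of mass at least $1/n$, the number met by $\Sigma_n$ has mean at least $(1-1/e)k$. Its variance is at most $k/4$, since the indicators are negatively correlated. So if there are $k$ caps of mass at least $1/n$ with disjoint traces on $D$, Chebyshev's inequality gives
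$$P(N_n<k/2)\le15/k. \tag{12}$$

**4) Hölder frontiers at the optimal rate:** Write $Z_i=(X_i,Y_i)$ and consider the envelope studied in [17] for $d=1$,
$$f_n(x)=\max_{i\le n}\,(Y_i-L\|x-X_i\|^\alpha)_+ .$$

**Corollary 1** *Fix $0<\alpha\le1$, $0<L_0<L$ and $0<f_0<f_1$. Uniformly over the functions with $f_0\le f\le f_1$ and $|f(x)-f(x')|\le L_0\|x-x'\|^\alpha$, the envelope and its statistic (2) satisfy*
$$E\Delta_n=O\big(n^{-\alpha/(\alpha+d)}\big),\qquad\beta_n=O\big(n^{-d/(2\alpha+2d)}\big).$$

**Proof.** The envelope is the hull for the partial order in which $(x',y')$ dominates $(x,y)$ when $y\le y'-L\|x-x'\|^\alpha$. For $z=(x,y)\in D$, let $\Lambda(z)$ be the cap of the points dominating $z$. Let $\kappa(z)$ be its mass, and let $t=f(x)-y$.

The set $\Lambda(z)\cap D$ contains all points of $\mathbb X$ with $\|x'-x\|^\alpha\le t/(4L)$ and $t/4\le y'-y\le3t/4$. Hence $\kappa(z)\ge c\,t^{1+d/\alpha}$, with $c>0$ depending only on the fixed parameters. It follows that
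$$EV_n=\int(1-\kappa)^nd\mu\le\int e^{-n\kappa/2}d\mu=O\big(n^{-\alpha/(\alpha+d)}\big),$$
$$K_n=n(n-1)\int\kappa(1-\kappa)^{n-2}d\mu\le Cn\int e^{-n\kappa/2}d\mu=O\big(n^{d/(\alpha+d)}\big).$$
On $\Lambda(z)\cap D$ we have $\|x'-x\|^\alpha\le t/(L-L_0)$. Taking for $t$ a large multiple of $n^{-\alpha/(\alpha+d)}$ gives $k\asymp n^{d/(\alpha+d)}$ caps as in (12). Apply Theorem 2(i) with $\ell=k/2$, together with (11) and (12). ■

The rate $n^{-\alpha/(\alpha+d)}$ is minimax [13]. So, when $\alpha$ and a strict upper bound on the Hölder constant are known, the optimal rate is compatible with a fully data-driven limit law, for every $\alpha\in(0,1]$ and in every dimension.

**5) Production frontiers:** The FDH hull of $A$ consists of the points $(x,y)\in\mathbb X$ with $x\ge x'$ and $y\le y'$ for some $(x',y')\in A$. The DEA hull is defined in the same way, with $(x',y')$ ranging over the convex hull of $A$. Their Carathéodory numbers are at most $1$ and $d+2$. The DEA hull satisfies (H2) because a polyhedron containing no line is generated by its vertices and its recession cone.

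**Corollary 2** *Let $f$ be a positive Borel function, nondecreasing in each coordinate.*

*(i) For the FDH estimator, with no further assumption, the statistic (2) converges to $\mathcal N(0,1)$ along a set of integers of density one.*

*(ii) If $f$ is $C^1$ with positive partial derivatives on some open ball, then $\beta_n=O(n^{-d/(2d+2)}\log n)$ for the FDH estimator.*

*(iii) If $f$ is concave, and is $C^2$ with negative definite Hessian on some open ball, then $\beta_n=O(n^{-d/(2d+4)}\log n)$ for the DEA estimator.*

**Proof.** Every Lebesgue density point of $D$ is dominated by a set of positive mass. Thus $EV_n\to0$ for both hulls, and (11) applies.

(i) Fix $k$ and $0<\epsilon\le1/(2k)$. For large $n$, choose $y_1,\dots,y_k$ so that each cap
$$\Lambda_i=\{x_1\le\epsilon^{k-i},\ y>y_i\}$$
has mass $2/n$. Since $f$ is nondecreasing in $x_1$, we have $\mu(\Lambda_i\cap\Lambda_j)\le2\epsilon/n$ for $i\ne j$. The part of $\Lambda_i$ outside the other caps therefore has mass at least $1/n$. With probability at least $1-k^2\epsilon$, no observation lies in two caps. The argument for (12) gives
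$$P(N_n<k/2)\le15/k+k^2\epsilon .$$
As $k$ and $\epsilon$ are arbitrary, $N_n\to\infty$ in probability, and Theorem 1 applies.

(ii) For $x$ in a smaller ball and small $t$, use the caps $\{x'\le x,\ y'>f(x)-t\}$. Their mass is of order $t^{d+1}$, and $\|x'-x\|=O(t)$ on their traces on $D$. This gives (12) with $k\asymp n^{d/(d+1)}$, and Theorem 2(ii) applies with $\ell=k/2$.

(iii) Use instead the caps $\{y'>f(x)+\nabla f(x)\cdot(x'-x)-t\}$. Their mass is of order $t^{1+d/2}$, and concavity gives $\|x'-x\|=O(\sqrt t)$ on their traces. Now $k\asymp n^{d/(d+2)}$, and we conclude in the same way. ■
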